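# Certifying compatibility for one set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oracle inequalities for the Lasso need the compatibility condition for a single set of $J$ variables. We ask how large this set can be if the condition has to be verified from the $n\times p$ design in polynomial time. On Gaussian designs, the existing verifiable conditions stop at $J\asymp\sqrt n$. We show that a semidefinite program reaches $J\asymp(n^2/\log p)^{1/3}$, whichever set is submitted to it, and that larger sets can be handled in time $\exp[O(J^3\log^2p/n^2)]$. A matching lower bound is proved for low-degree polynomials. For $p\ge n^{4/3}$, no algorithm improves the exponent $2/3$ unless the bipartite planted clique conjecture fails.

KEY WORDS: certificate, coherence, compatibility, Lasso

## 1. Introduction

The oracle inequality of van de Geer (2007) uses a compatibility condition on one index set $\mathcal J$, and the coherence lemma in that paper is a way to check it for a given $\mathcal J$. Later work on the cost of such checks has treated all sets of size $J$ at once. For a Gaussian design with $n$ rows, that problem is tractable up to $J\approx\sqrt n$ and is believed to be hard beyond. The condition itself is true up to $J\asymp n/\log p$ (Raskutti et al. (2010)).

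The corresponding question for one given set seems not to have been asked. The direct method solves a quadratic program for each of the $2^J$ sign patterns on $\mathcal J$, and the coherence lemma again stops at $\sqrt n$.

We find that the answer is $n^{2/3}$, up to a logarithm. The argument has three parts. First, the coherence of a set can be centered, and this alone takes it from $n^{1/2}$ to $n^{2/3}$ (Subsection 2.1). Second, a semidefinite program achieves the same for correlated designs without knowing their covariance, and for sets chosen after seeing the data (Subsections 2.2–2.4). Third, we give lower bounds with the same exponent (Section 3).

### 1.1 The compatibility condition

Let $X$ be an $n\times p$ matrix with rows $x_i^T$, and let
$$\Sigma:=X^TX/n,\qquad \|f_\beta\|^2:=\beta^T\Sigma\beta .$$
Throughout, $p\ge 2n$, and $\mathcal J\subset\{1,\dots,p\}$ has cardinality $J$, with $2\le J\le n$. We write $\beta_{\rm in}=S\beta\in\mathbf R^J$ for the coordinates of $\beta$ in $\mathcal J$, so that $S$ is a $J\times p$ selection matrix, and $\beta_{\rm out}$ for the remaining coordinates. The corresponding blocks of $\Sigma$ are $\Sigma_{1,1},\Sigma_{1,2},\Sigma_{2,1},\Sigma_{2,2}$.

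**Definition** (van de Geer (2007)) *The set $\mathcal J$ is* compatible*, with constants $\phi>0$ and $0<\nu\le\infty$, if $\|\beta_{\rm out}\|_1\le3\|\beta_{\rm in}\|_1$ implies*
$$\|\beta_{\rm in}\|_1\le\sqrt J\,\|f_\beta\|/\phi+\|\beta_{\rm out}\|_1/(1+\nu).\tag{1}$$

For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm. The letter $C$ denotes universal constants, which may change from line to line.

### 1.2 Certificates

**Definition** *A* certifier at level $\phi$ *is an algorithm, possibly randomized, which accepts an input $(X,\mathcal J)$ only if $\mathcal J$ is compatible with this $\phi$ and some $\nu>0$.*

Acceptance is thus a deterministic guarantee, valid whatever the origin of $X$. A model for $X$ is used only to see how often a certifier accepts. The benchmark is the law $\mathbf Q$ under which $X$ has independent $\mathcal N(0,1)$ entries. As is customary, we allow algorithms to sample Gaussian variables, and we ignore rounding.

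## 2. A computable lower bound

### 2.1 Centering the coherence

**Lemma 2.1** *(Centered coherence lemma) Let $\rho^2>0$ be the smallest eigenvalue of $\Sigma_{1,1}$. For $0\le\tau\le\rho^2/2$, put*
$$\vartheta:=\|\Sigma_{2,1}\Sigma_{1,2}-\tau\Sigma_{2,2}\|_{\max}.$$
*Then every $\beta\in\mathbf R^p$ satisfies*
$$\|\beta_{\rm in}\|_1\le\frac{\sqrt{2J}}{\rho}\|f_\beta\|+\frac{2\sqrt{J\vartheta}}{\rho^2}\|\beta_{\rm out}\|_1 .$$
*In particular, $\mathcal J$ is compatible as soon as $4J\vartheta<\rho^4$.*

Apart from the factor $\sqrt2$, the case $\tau=0$ is the coherence lemma of van de Geer (2007) with $q=\infty$ and $L=J$. Under $\mathbf Q$, the value of $\vartheta$ is then at least of order $J/n$, so one needs $J=O(\sqrt n)$.

Most of this is a bias. Given the columns outside $\mathcal J$, each entry of $\Sigma_{2,1}\Sigma_{1,2}$ is a sum of $J$ independent products of Gaussian variables, and the conditional mean of the matrix is $(J/n)\Sigma_{2,2}$. With $\tau=J/n$ and $\log p=O(n)$, Bernstein's inequality gives
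$$\vartheta=O_{\mathbf Q}\big((\sqrt{J\log p}+\log p)/n\big).$$
The lemma therefore applies whenever $J^3\log p=o(n^2)$ and $J\log p=o(n)$.

### 2.2 A semidefinite program

For correlated columns, a multiple of $\Sigma_{2,2}$ is no longer the right center, and we use a convex program instead. For an integer $r\ge2$, let $\mathcal C_r$ be the convex hull of the matrices
$$\frac1{r(r-1)}\sum_{a\ne b}u_au_b^T,\tag{2}$$
where each of $u_1,\dots,u_r$ ranges over the $2p$ signed coordinate vectors of $\mathbf R^p$. Repetitions are allowed. Thus $\mathcal C_2$ consists of the symmetric $B$ with $\sum_{j,k}|B_{j,k}|\le1$. Define
$$\psi_r^2(\mathcal J):=\min\big\{{\rm tr}(\Sigma B):\ B\succeq0,\ \ B\in16J\,\mathcal C_r,\ \ {\rm tr}(SBS^T)=1\big\}.\tag{3}$$
This is a semidefinite program of size $p^{O(r)}$, whose only data are $\Sigma$ and $\mathcal J$.

**Lemma 2.2** *For every design, $\|\beta_{\rm out}\|_1\le3\|\beta_{\rm in}\|_1$ implies $\psi_r(\mathcal J)\|\beta_{\rm in}\|_2\le\|f_\beta\|$. Hence, if $\psi_r(\mathcal J)>0$, the set $\mathcal J$ is compatible with $\phi=\psi_r(\mathcal J)$ and $\nu=\infty$.*

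So the program also bounds the restricted eigenvalue of $\mathcal J$ from below.

### 2.3 The result

Let the rows $x_i$ be independent and identically distributed, and suppose the diagonal entries of $\Sigma_0:=Ex_ix_i^T$ are at most one. Let $\phi_0(\mathcal J)$ be the largest $\phi_0\ge0$ with
$$\Sigma_0\succeq\phi_0^2\,S^TS.$$
Then $\phi_0^2(\mathcal J)$ lies between the smallest eigenvalue of $\Sigma_0$ and one. Set
$$\epsilon_r^2:=\frac{J\log p}n+\sqrt{\frac{J^3\log p}{r\,n^2}}\,.$$

**Theorem 2.1** *(a) Let $x_i\sim\mathcal N(0,\Sigma_0)$ and $2\le r\le J$. With probability at least $1-4/p$, simultaneously for all sets $\mathcal J$ of size $J$,*
$$\psi_r(\mathcal J)\ge\phi_0(\mathcal J)-C\epsilon_r .$$

*(b) Suppose only that the rows are sub-Gaussian: $\|a^Tx_i\|_{L_q}\le K\sqrt q\,\|a^Tx_i\|_{L_2}$ for all $a\in\mathbf R^p$ and $q\ge2$. Then for each fixed $\mathcal J$, with probability at least $1-3/p$,*
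$$\psi_2(\mathcal J)\ge\phi_0(\mathcal J)-C_K\epsilon_2,$$
*where $C_K$ depends only on $K$.*

In part (a), the set may depend on the design and on the responses. It may for instance be the set selected by the Lasso. The program must still be run separately for each set of interest, so the theorem does not give a fast certificate for all sets at once.

### 2.4 Asymptotics in n

**Corollary 2.1** *In the Gaussian case, let $\Sigma_0\succeq\phi_*^2I$ and fix $0<\phi<\phi_*$. There is a $c>0$, depending only on $\phi_*-\phi$, such that for $J\log p\le cn$ some certifier at level $\phi$ runs in time*
$$\exp\big[O(\log p+J^3\log^2p/n^2)\big]\tag{4}$$
*and, with probability at least $1-4/p$, accepts $(X,\mathcal J)$ for every $\mathcal J$ of size $J$.*

Indeed, $r=\max\{2,\lceil J^3\log p/(cn)^2\rceil\}$ satisfies $r\le J$ and $\epsilon_r^2\le2c$. The running time is polynomial for
$$J=O\big((n^2/\log p)^{1/3}\big).$$

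## 3. On the exponent 2/3

### 3.1 Arbitrary designs

For the basic program, no design does better than a Gaussian one by more than a factor of order $(\log p)^{1/3}$.

**Lemma 3.1** *Let $X$ be any $n\times p$ matrix and let $J\ge n^{2/3}$. Then $\psi_2(\mathcal J)=0$ for all but a fraction $e^{-J/8}$ of the sets of size $J$.*

In the next two subsections, $n\to\infty$, $p$ is bounded by a power of $n$, and $\mathcal J=\{1,\dots,J\}$.

### 3.2 Low-degree polynomials

A certifier that usually accepts under $\mathbf Q$ distinguishes $\mathbf Q$ from every law under which compatibility fails. Polynomials of small degree cannot do this.

**Theorem 3.1** *Let $p/n\to\infty$, and let $1\le D\le n$ satisfy*
$$D=o\big(J^3\log^2(p/n)/n^2\big).\tag{5}$$
*There is a law $\mathbf P$ for $X$ under which, almost surely, $\mathcal J$ is not compatible for any $\phi$ and $\nu$, and for which*
$$\sup_{\Phi}\frac{|E_{\mathbf P}\Phi(X)-E_{\mathbf Q}\Phi(X)|}{\sqrt{{\rm var}_{\mathbf Q}\Phi(X)}}\to0.\tag{6}$$
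*The supremum is over the nonconstant polynomials of degree at most $D$.*

When $p\ge n^{1+\eta}$ for a fixed $\eta>0$, the degree in (5) has the same order as the second term in the exponent of (4), logarithms included. In particular, degree $O(\log p)$ is useless once $J\gg(n^2/\log p)^{1/3}$. The theorem is unconditional, but reading degree as the logarithm of running time is a conjecture (see Ding et al. (2021)).

### 3.3 Planted bicliques

In the bipartite planted clique problem, one observes an $m_1\times m_2$ matrix of independent uniform signs. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix has been set to $+1$. The conjecture (Brennan and Bresler (2020), Conjecture 2.3) is that no polynomial-time test solves this problem if $m_1$ and $m_2$ are polynomially related, $k_1=o(\sqrt{m_1})$ and $k_2=o(\sqrt{m_2})$.

**Theorem 3.2** *Fix $\phi>0$, and suppose that $J/n^{2/3}\to\infty$ and $pJ/n^2\to\infty$. Put $m_1=J$ and $m_2=p-J$. There are $k_1=o(\sqrt{m_1})$ and $k_2=o(\sqrt{m_2})$ with the following property. A polynomial-time certifier at level $\phi$ that accepts with $\mathbf Q$-probability $\alpha$ yields a polynomial-time test for the planted clique, whose two error probabilities add up to at most $1-\alpha+o(1)$.*

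For $p\ge n^{4/3}$ the second assumption follows from the first. For smaller $p$ we have no reduction down to $n^{2/3}$, and the evidence there consists of Lemma 3.1 and Theorem 3.1.

### 3.4 Relation with other verifiable conditions

Convex programs for the all-sets problem are given by Juditsky and Nemirovski (2011) and d'Aspremont and El Ghaoui (2011). Their guarantees on random designs are of order $\sqrt n$ at best. For the restricted isometry property, Wang et al. (2016) prove conditional hardness beyond $\sqrt n$. Koiran and Zouzias (2014) certify that property in time $\exp(J^2/n)$, up to logarithmic factors in the exponent, and Ding et al. (2021) give the matching low-degree bound. In (4), the exponent is smaller by the factor $J/n$. Worst-case hardness of the compatibility condition is studied in Dobriban and Fan (2016).

For one set, the coherence and uniform irrepresentable conditions are compared in van de Geer and Bühlmann (2009). Those that involve only $\mathcal J$ itself require a quantity of order at least $J/\sqrt n$ under $\mathbf Q$ to be small. Those that involve all supersets of $\mathcal J$ of size $L$ call for an enumeration of $\binom{p-J}{L-J}$ sets. The same paper transfers compatibility from $\Sigma_0$ to $\Sigma$, at a loss of order $J\|\Sigma-\Sigma_0\|_{\max}\asymp J\sqrt{\log p/n}$ in $\phi^2$. Our assumption on $\Sigma_0$ is the restricted diagonal condition of Bunea et al. (2007).

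Several of our tools are borrowed. For $r=2$, the lifting in (3) is that of d'Aspremont et al. (2007), with the trace normalized on $\mathcal J$ only. The sets $\mathcal C_r$ encode Maurey's sampling argument, which Oliveira (2016) used for restricted eigenvalues, and they resemble the hierarchy of de Klerk and Pasechnik (2002). Theorem 3.1 follows the negative-spike method of Bandeira et al. (2020) and Ding et al. (2021), with a new spike that has two scales. The random rotation in the proof of Theorem 3.2 is a device from Brennan et al. (2018).

## 4. Proofs

We use three standard facts.

* **(F1)** With probability at least $1-2e^{-t}$, all singular values of an $N\times m$ standard Gaussian matrix, $m\le N$, are within $\sqrt m+\sqrt{2t}$ of $\sqrt N$ (Vershynin (2012), Corollary 5.35).
* **(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its median by more than $\sqrt{2t}$ with probability at most $e^{-t}$. The same holds for the mean.
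* **(F3)** A convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement (Hoeffding (1963), Theorem 4).

**Proof of Lemma 2.1.** We have
$$\|\Sigma_{1,2}\beta_{\rm out}\|_2^2\le\tau\,\beta_{\rm out}^T\Sigma_{2,2}\beta_{\rm out}+\vartheta\|\beta_{\rm out}\|_1^2.$$
Since $2\tau/\rho^2\le1$, this gives
$$2|\beta_{\rm in}^T\Sigma_{1,2}\beta_{\rm out}|\le\frac{\rho^2}2\|\beta_{\rm in}\|_2^2+\beta_{\rm out}^T\Sigma_{2,2}\beta_{\rm out}+\frac{2\vartheta}{\rho^2}\|\beta_{\rm out}\|_1^2.$$
Expanding $\beta^T\Sigma\beta$ in blocks, we find
$$\frac{\rho^2}2\|\beta_{\rm in}\|_2^2\le\|f_\beta\|^2+\frac{2\vartheta}{\rho^2}\|\beta_{\rm out}\|_1^2 .$$
Take square roots and use $\|\beta_{\rm in}\|_1\le\sqrt J\|\beta_{\rm in}\|_2$. □

**Proof of Lemma 2.2.** Normalize to $\|\beta_{\rm in}\|_2=1$, so that $\|\beta\|_1\le4\sqrt J$. Then $\beta/(4\sqrt J)$ is the mean of some distribution on the signed coordinate vectors. If $u_1,\dots,u_r$ are drawn independently from it, (2) has expectation $\beta\beta^T/(16J)$. Hence $\beta\beta^T$ is feasible in (3), and $\psi_r^2(\mathcal J)\le\|f_\beta\|^2$. □

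**Proof of Theorem 2.1(a).** Write $\epsilon=\epsilon_r$. As $\phi_0\le1$, we may assume that $\epsilon$ is below a small universal constant. In particular, $n\ge2(J+2)\log p$. Put $t:=(J+1)\log p$. There are at most $p^J$ sets, so it suffices to prove the bound for one $\mathcal J$, with failure probability $4e^{-t}$.

Since $\Sigma_0-\phi_0^2S^TS\succeq0$, we can represent the design as
$$X/\sqrt n=W+\phi_0GS.$$
Here $G$ is $n\times J$ with independent $\mathcal N(0,1/n)$ entries, and $W$ is independent of $G$, with independent rows of law $\mathcal N(0,(\Sigma_0-\phi_0^2S^TS)/n)$. By (F2), all columns of $W$ have length at most 2, except with probability $pe^{-n/2}\le e^{-t}$. Condition on such a $W$, and define
$$F(G):=\max_B\frac{\|G^TWB^{1/2}\|_F}{1+\|WB^{1/2}\|_F},$$
where $B$ ranges over the feasible set of (3).

*Step 1: the median of $F$.* Let
$$h:=\sqrt r+\sqrt{2\log(4p^r)},\qquad\delta:=(2h\sqrt J+h^2)/n.$$
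The restriction of $\sqrt n\,G^T$ to the span of $r$ columns of $W$ is, in an orthonormal basis, a standard Gaussian matrix with $J$ rows and at most $r$ columns. There are fewer than $p^r$ such spans. So by (F1), with probability more than $1/2$,
$$\Big|\,\|G^TWv\|_2^2-\frac Jn\|Wv\|_2^2\,\Big|\le\delta\|Wv\|_2^2\tag{7}$$
for all $v$ with at most $r$ nonzero coordinates.

Assume (7), and put
$$A:=W^T\big(GG^T-(J/n+\delta)I\big)W.$$
Then $v^TAv\le0$ for all such $v$, and $A_{j,j}\ge-8\delta$ for all $j$. For signed coordinate vectors $u_1,\dots,u_r$ with sum $v$, it follows that
$$\sum_{a\ne b}u_a^TAu_b=v^TAv-\sum_au_a^TAu_a\le8r\delta .$$
Thus ${\rm tr}(AB)\le128J\delta/(r-1)\le256J\delta/r$ for every feasible $B$. In other words,
$$\|G^TWB^{1/2}\|_F^2\le(J/n+\delta)\|WB^{1/2}\|_F^2+256J\delta/r .$$
Now $\delta\le C(\sqrt{Jr\log p}+r\log p)/n$ and $r\le J$. Hence both $J/n+\delta$ and $J\delta/r$ are at most $C\epsilon^2$. The median of $F$ is therefore at most $C\epsilon$.

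*Step 2: concentration.* Because $\|G^TWB^{1/2}\|_F\le\|G\|_F\|WB^{1/2}\|_F$ for every matrix $G$, the seminorm $F$ is 1-Lipschitz for the Frobenius norm. By (F2),
$$F(G)\le C\epsilon+\sqrt{2t/n}\le C\epsilon,$$
except with probability $e^{-t}$. By (F1), the smallest singular value $s$ of $G$ is at least $1-C\epsilon$, except with probability $2e^{-t}$.

*Step 3: conclusion.* Let $B$ be feasible and $y:=\|WB^{1/2}\|_F$. Since $\|SB^{1/2}\|_F=1$,
$$\begin{aligned}
{\rm tr}(\Sigma B)&=\|WB^{1/2}+\phi_0GSB^{1/2}\|_F^2\\
&\ge y^2-2\phi_0F(G)(1+y)+\phi_0^2s^2\\
&\ge\phi_0^2\big(s^2-F(G)^2\big)-2\phi_0F(G)\ \ge\ \phi_0(\phi_0-C\epsilon).
\end{aligned}$$
If $\phi_0\ge C\epsilon$, this is at least $(\phi_0-C\epsilon)^2$. Otherwise there is nothing to prove. □

**Proof of Theorem 2.1(b).** We may assume $\phi_0>0$, and $\epsilon_2$ so small that $J+3\log p\le n$. Let $\Sigma_0^+$ be the pseudo-inverse of $\Sigma_0$, put $z_i:=\phi_0S\Sigma_0^+x_i$, and let $Z$ be the matrix with rows $z_i^T$. From $\Sigma_0\succeq\phi_0^2S^TS$ we get
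$$Ez_ix_i^T=\phi_0S,\qquad Ez_iz_i^T\preceq I.$$
Define
$$R_i:=z_ix_i^T-\phi_0S,\qquad R:=\frac1n\sum_iR_i,\qquad\Delta:=\frac1{n^2}\sum_{i\ne l}R_i^TR_l .$$

Let $B$ solve (3), and write $\psi=\psi_2(\mathcal J)$. Only the case $\psi\le1$ needs attention. As $\phi_0S=Z^TX/n-R$,
$$\phi_0\le\psi\|Z\|_{\rm op}/\sqrt n+\|RB^{1/2}\|_F.\tag{8}$$
Moreover, $\|R_iB^{1/2}\|_F^2\le2\|z_i\|_2^2\,x_i^TBx_i+2$ and $\sum_ix_i^TBx_i=n\psi^2$. Separating the terms $i=l$ from the others gives
$$\|RB^{1/2}\|_F^2\le\frac2n\Big(\max_i\|z_i\|_2^2+1\Big)+16J\|\Delta\|_{\max}.\tag{9}$$

The usual net bounds for sub-Gaussian vectors (Vershynin (2012), Lemma 5.2 and Remark 5.40) show that each of
$$\|Z\|_{\rm op}/\sqrt n\le1+C_K\sqrt{(J+\log p)/n},\qquad\max_i\|z_i\|_2^2\le C_K(J+\log p)$$
holds with probability at least $1-1/p$. It remains to bound $\Delta$.

For $I\subset\{1,\dots,n\}$, let $\xi_j^I\in\mathbf R^J$ be column $j$ of $\sum_{i\in I}R_i/n$. For fixed $a\in\mathbf R^J$, the products $(a^Tz_i)x_{i,j}$ are sub-exponential, with norm at most $C_K\|a\|_2$. Bernstein's inequality gives
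$$\|a^T\xi_j^I\|_{L_q}\le C_K\|a\|_2\sqrt{q/n},\qquad1\le q\le n.\tag{10}$$
Take $q:=3\log p$. Applying (10) with exponent $q+J$ on a $1/2$-net of the unit sphere, of size at most $5^J$, we obtain
$$\big\|\,\|\xi_j^I\|_2\big\|_{L_q}\le C_K\sqrt{(q+J)/n}.$$

Now $\Delta_{j,k}$ is four times the average of $\langle\xi_j^I,\xi_k^{I^c}\rangle$ over all subsets $I$. For each $I$ the two vectors are independent. Conditioning on one of them and using (10) yields
$$\|\Delta_{j,k}\|_{L_q}\le C_K\sqrt{q(q+J)}/n.$$
By Markov's inequality and a union bound over the $p^2$ entries, $J\|\Delta\|_{\max}\le C_K\epsilon_2^2$ with probability at least $1-1/p$. Inserting these bounds in (8) and (9) gives $\phi_0\le\psi+C_K\epsilon_2$. □

**Proof of Lemma 3.1.** Choose a uniformly random set $T$ of $2n$ columns, and then a uniformly random $\mathcal J\subset T$ of size $J$. The set $\mathcal J$ is then uniform among all sets of size $J$. Let $\Pi$ be the orthogonal projection on the space of vectors $\beta$ that are supported in $T$ and satisfy $X\beta=0$. Its trace is at least $n$, so the numbers $\Pi_{j,j}\in[0,1]$, $j\in T$, have average at least $1/2$. By (F3) and Hoeffding's inequality, $\sum_{j\in\mathcal J}\Pi_{j,j}\ge J/4$ except with probability $e^{-J/8}$.

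In that case $a:=\|S\Pi S^T\|_F\ge\sqrt J/4$. The matrix
$$B:=\Pi S^TS\Pi/a^2$$
is positive semidefinite, with ${\rm tr}(SBS^T)=1$, $\Sigma B=0$ and $\|B\|_F=1/a$. It is supported in $T\times T$, whence
$$\sum_{j,k}|B_{j,k}|\le2n/a\le8n/\sqrt J\le16J.$$
So $B$ is feasible for $r=2$. □

**Proof of Theorem 3.1.** *The law $\mathbf P$.* By (5), and because $\sqrt n/\log(p/n)\to\infty$, there are integers $k$ with
$$\frac{\sqrt{nD}}{\log(p/n)}=o(k),\qquad k=o\Big(\frac{J^{3/2}}{\sqrt n}\Big).\tag{11}$$
Eventually $k\le n\le p-J$. Let $T$ be a uniformly random set of $k$ indices outside $\mathcal J$, and let the $\xi_j$ be independent and uniform on $[-1,-\frac12]\cup[\frac12,1]$. Put
$$w_j:=2\xi_j/J\ \ (j\in\mathcal J),\qquad w_j:=\xi_j/k\ \ (j\in T),$$
and $w_j:=0$ otherwise. Let $v:=w/\|w\|_2$. Given $v$, draw the rows of $X$ independently from $\mathcal N(0,I-vv^T)$. Then $Xw=0$ and $\|w_{\rm in}\|_1\ge1\ge\|w_{\rm out}\|_1$, so $w$ violates (1) for all $\phi$ and $\nu$.

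*Reduction to overlaps.* Let $\{h_\alpha\}$ be the orthonormal Hermite basis for $\mathbf Q$. The square of the supremum in (6) equals $\sum_{1\le|\alpha|\le D}(E_{\mathbf P}h_\alpha)^2$. For an $n\times p$ matrix $\Theta$ and $g\sim\mathcal N(0,I_n)$, conditionally on $v$,
$$Ee^{\langle X,\Theta\rangle-\|\Theta\|_F^2/2}=e^{-\|\Theta v\|_2^2/2}=Ee^{{\rm i}\langle gv^T,\Theta\rangle}.$$
Comparing coefficients gives $E_{\mathbf P}h_\alpha={\rm i}^{|\alpha|}E(gv^T)^\alpha/\sqrt{\alpha!}$. With primes denoting independent copies, it follows that
$$\sum_{|\alpha|=l}(E_{\mathbf P}h_\alpha)^2=E\langle g,g'\rangle^l\,E\langle v,v'\rangle^l/l!\,.$$
This vanishes for odd $l$. For $l=2d\le n$ it equals
$$\frac{n(n+2)\cdots(n+2d-2)}{2^d\,d!}\,E\langle v,v'\rangle^{2d}\le\Big(\frac{en}d\Big)^dE\langle v,v'\rangle^{2d}.$$
Summing a geometric series, we see that it suffices to prove
$$\max_{1\le d\le D}\sqrt{n/d}\;\|\langle v,v'\rangle\|_{L_{2d}}\to0.\tag{12}$$

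*The overlaps.* Since $\|w\|_2^2\ge1/(4k)$,
$$|\langle v,v'\rangle|\le\frac{16k}{J^2}|\zeta_1|+\frac4k|\zeta_2|,\qquad\zeta_1:=\sum_{j\in\mathcal J}\xi_j\xi_j',\quad\zeta_2:=\sum_{j\in T\cap T'}\xi_j\xi_j'.$$
Khintchine's inequality gives $\|\zeta_1\|_{L_{2d}}\le\sqrt{2dJ}$. The first term thus contributes $O(k\sqrt n/J^{3/2})$ to (12), which tends to zero by (11).

For the second term, put $\mu:=k^2/(p-J)$. By (F3), for $t>0$,
$$\frac{t^{2d}}{(2d)!}E\zeta_2^{2d}\le E\cosh(t\zeta_2)\le E(\cosh t)^{|T\cap T'|}\le e^{\mu(\cosh t-1)}.$$
Let
$$m:=\sqrt{(p-J)/(2n)},\qquad s:=m\sqrt{nd}/k,\qquad t:=2\,{\rm arsinh}\,s.$$
Then $\mu(\cosh t-1)=2\mu s^2=d$, so $\|\zeta_2\|_{L_{2d}}\le\sqrt e\,d/{\rm arsinh}\,s$. The contribution to (12) is at most $4\sqrt e$ times
$$\frac{\sqrt{nd}}{k\,{\rm arsinh}\,s}=\frac{s}{m\,{\rm arsinh}\,s}.$$
If $s\le\sqrt m$, this is at most $1/(\sqrt m\,{\rm arsinh}\sqrt m)$, because $s/{\rm arsinh}\,s$ is increasing. If $s>\sqrt m$, it is at most $2\sqrt{nD}/(k\log m)$. Both bounds tend to zero, by (11) and because $\log m\sim\frac12\log(p/n)\to\infty$. □

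**Proof of Theorem 3.2.** Take $k_1=\lfloor\eta\sqrt J\rfloor$ and $k_2=\lfloor\eta\sqrt{p-J}\rfloor$, with $\eta\to0$ so slowly that
$$Jk_1/n\to\infty,\qquad k_1k_2/n\to\infty.\tag{13}$$

Multiply the entries of the observed $J\times(p-J)$ sign matrix by the absolute values of independent standard Gaussian variables, and call the result $Y$. Independently, draw standard Gaussian matrices $X_1$ of size $n\times J$ and $G$ of size $n\times(p-J)$, and a Haar distributed orthogonal $J\times J$ matrix $O$. Set
$$U:=X_1(X_1^TX_1)^{-1/2},\qquad X:=\big(X_1,\ UOY+(I-UU^T)G\big).$$
The test decides for the null hypothesis exactly when the certifier accepts $(X,\mathcal J)$.

Under the null hypothesis, $Y$ is standard Gaussian. Conditionally on $(X_1,O)$, so is the second block of $X$. Hence $X\sim\mathbf Q$, and the error probability is $1-\alpha$.

Under the alternative, let $I\times T$ be the planted submatrix, and put
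$$\beta_{\rm out}:=1_T/k_2,\qquad\bar y:=Y\beta_{\rm out},\qquad\beta_{\rm in}:=-(X_1^TX_1)^{-1/2}O\bar y.$$
Then $\|\beta_{\rm out}\|_1=1$ and $X\beta=(I-UU^T)G\beta_{\rm out}$. The following bounds hold with probability tending to one.

First, $G\beta_{\rm out}\sim\mathcal N(0,I_n/k_2)$, so $\|f_\beta\|\le2/\sqrt{k_2}$.

Second, the average of $Y$ over $I\times T$ converges to $\sqrt{2/\pi}$, so $\|\bar y\|_2\ge\sqrt{k_1}/2$. By (F1), $\|X_1\|_{\rm op}\le3\sqrt n$, and therefore $\|\beta_{\rm in}\|_2\ge\frac16\sqrt{k_1/n}$.

Third, for each orthogonal $V$, the pair $(VX_1^TX_1V^T,VO)$ has the same law as $(X_1^TX_1,O)$, and it is independent of $Y$. So the direction of $\beta_{\rm in}$ is uniform on the sphere, and
$$\|\beta_{\rm in}\|_1\ge\tfrac12\sqrt J\,\|\beta_{\rm in}\|_2\ge\tfrac1{12}\sqrt{Jk_1/n}.$$

By (13), $\beta$ eventually satisfies $\|\beta_{\rm out}\|_1\le3\|\beta_{\rm in}\|_1$. For any $\nu$, inequality (1) would then give
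$$\tfrac1{12}\sqrt{Jk_1/n}\le\frac2\phi\sqrt{J/k_2}+1,$$
which contradicts (13). So under the alternative, the certifier accepts with probability $o(1)$. □
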